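\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lM}{\ell^{\mathrm{M}}}
\newcommand{\lK}{\ell^{\mathrm{KL}}}

\title{Asymptotically and Minimax Optimal\\ Cost-aware Cascading Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal regret of cost-aware cascading bandits, in which a learner examines an ordered list of arms, pays a random cost for each, and earns one unit at the first success. We propose an index policy, CC-KLM, that needs neither the horizon $T$ nor a lower bound on the costs. On every instance its regret is $C^*\log T+o(\log T)$, and we prove that no consistent policy has a smaller constant $C^*$. The part of its regret due to misordering the arms is bounded. With $K$ arms, the same policy has regret at most $170\min\{T,\sqrt{KT}\}$, which is optimal up to a universal factor. Earlier instance-dependent bounds did not identify the constant, and the best worst-case bound for unknown costs was $\widetilde O(K\sqrt T)$. Our worst-case bound extends to the online Pandora's box problem, where it removes the logarithmic factors from the best known bound and allows unknown random costs.
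\end{abstract}

\section{Introduction}
We study the cost-aware cascading bandits (CCB) model of Zhou, Gan, Yang and Shen~\cite{zhou}. Each of $K$ arms has a binary state with mean $\theta_i$ and a random cost with mean $c_i$. In every step the learner pulls arms one after another. It pays for each pull and earns one unit if it finds an arm in state 1. Probing channels before a transmission and trying treatments on a patient are the motivating applications in~\cite{zhou}.

Suppose for now that all $\theta_i<1$. An arm is then \emph{bad} if $\Delta_i=c_i-\theta_i>0$. The main theorem of~\cite{zhou} bounds the regret of the CC-UCB algorithm by $\sum_{i\text{ bad}}16\alpha c_i\Delta_i^{-2}\log T+O(1)$, where $\alpha\ge1.5$. Tamakoshi and Ito~\cite{ti} reduced the dependence on the gaps to $O(\sum_i\Delta_i^{-1})$ and placed the minimax regret between $\Omega(\sqrt{KT})$ and $\widetilde O(K\sqrt T)$. These results leave open both the optimal coefficient of $\log T$ and the minimax rate. We settle the two questions with a single policy (Table~\ref{tab}). Our contributions are as follows.

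\begin{itemize}
\item[1)] \emph{The exact constant.} The optimal coefficient of $\log T$ is $C^*=\sum_{i\text{ bad}}\Delta_i/\kappa_i$. Here $\kappa_i$ is the least Kullback--Leibler (KL) divergence from the law of arm $i$ to a law under which the arm is worth pulling. This holds for known mean costs, for unknown costs, and for costs that depend on the state (Theorems~\ref{thm:main} and~\ref{thm:lower}).

\item[2)] \emph{The minimax rate.} The same policy has regret $O(\min\{T,\sqrt{KT}\})$ with no logarithmic factor. The proof also covers states in $[0,1]$, that is, Pandora's box with unknown costs (Theorem~\ref{thm:minimax}).

\item[3)] \emph{Bounded ordering regret.} A bad arm loses $\Delta_i$ per pull at the end of the list, and it loses more if it is placed before a good arm. We show that the extra loss from all ordering errors is $O(1)$. The proof applies the change-of-measure argument behind the lower bound to our own policy.
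\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & Costs & Coefficient of $\log T$ & Worst case\\
\midrule
Zhou et al.~\cite{zhou} & unknown & $\sum_i16\alpha c_i/\Delta_i^2$ & --\\
Tamakoshi and Ito~\cite{ti} & unknown & $O(\sum_i1/\Delta_i)$ & $\widetilde O(K\sqrt T)$\\
Liu et al.~\cite{liu} & known & -- & $\widetilde O(\sqrt{KT})$\\
This paper & either & $C^*\le\sum_i4c_i/\Delta_i$, with $C^*$ optimal & $\Theta(\sqrt{KT})$\\
\bottomrule
\end{tabular}
\caption{Regret bounds for CCB with $T\ge K$. Sums run over the bad arms.}\label{tab}
\end{table}

\section{Related Literature}
Cascading bandits without costs were introduced in~\cite{kveton}. Asymptotically optimal policies for cascade models appear in~\cite{combes}, and the role of variance-aware confidence bounds in the worst case was identified in~\cite{vial}. For CCB, Zhou et al.~\cite{zhou} give the lower bound $\sum_i\Delta_i/d(\theta_i;c_i)$ on the coefficient of $\log T$, where $d$ is the Bernoulli KL divergence. They also show that misordering the \emph{good} arms contributes $O(1)$. The closest later work is~\cite{ti}, whose bounds we quote from its abstract. Our results show that the lower bound of~\cite{zhou} is exact for known mean costs, and is in general too small for unknown costs. Exact constants are known for budgeted multiple-play bandits with known costs~\cite{luedtke}, where the order of the pulls does not matter.

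CCB is the binary case of Weitzman's Pandora's box problem~\cite{weitzman}. For its online version with known costs, Gatmiry et al.~\cite{gatmiry} prove a lower bound of $\Omega(\sqrt{KT})$, and Liu et al.~\cite{liu} prove an upper bound of $\widetilde O(\sqrt{KT})$. Recent general results~\cite{hu,zhuo,harada} give $\widetilde O(\sqrt{KT})$ for many stochastic problems whose objective has bounded range. The range of our objective can be of order $K$, and all these upper bounds carry logarithmic factors.

Several of our tools come from earlier work. One of our two indices adapts the exploration rate of MOSS~\cite{moss,degenne} to a ratio of means. The other is an empirical KL index in the style of~\cite{bk,honda,cappe}. For ordinary bandits, simultaneous minimax and asymptotic optimality was achieved in~\cite{menard,switch}, in the latter by switching between two such indices. We use the tighter of the two, a simple device that also appears in~\cite{izri}. The accounting in Lemmas~\ref{lem:decomp} and~\ref{lem:step} is the amortization of Kleinberg, Waggoner and Weyl~\cite{kww}, and a related cost perturbation is used for sequential testing in~\cite{gupta}. Lemma~\ref{lem:com} is a quantitative form of the change-of-measure argument of Lai and Robbins~\cite{lr}.

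\section{System Model and Problem Formulation}
In step $t$, arm $i\in[K]$ has a state and a cost $(X_{i,t},Y_{i,t})\in\{0,1\}\times[0,1]$ with joint law $\nu_i$ and means $(\theta_i,c_i)$. These pairs are independent across arms and steps. A policy pulls distinct arms one at a time and observes the pair of each pulled arm. Its choices, including when to stop, may depend on all earlier observations and on internal randomness.

Let $\tilde I_t$ be the set of arms pulled in step $t$, and let $N_{i,t}$ be the number of pulls of arm $i$ in steps $1,\dots,t$. The net reward and the regret are
\[
r_t=\max_{i\in\tilde I_t}X_{i,t}-\sum_{i\in\tilde I_t}Y_{i,t},\qquad R(T)=\sum_{t=1}^T\Eb[r_t^*-r_t].
\]
Here $\max\emptyset=0$, and $r_t^*$ is the net reward of an optimal policy that knows the laws.

For a law $\mu$ on $\{0,1\}\times[0,1]$, write $\theta(\mu)$ and $c(\mu)$ for its two means. The learner knows a class $\Dc_i$ that contains $\nu_i$. We treat three models:
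\begin{itemize}
\item[(A)] \emph{Known mean costs:} $\Dc_i$ consists of the product laws with $c(\mu)=c_i$.
\item[(B)] \emph{Unknown costs:} $\Dc_i$ consists of all product laws.
\item[(C)] \emph{State-dependent costs:} $\Dc_i$ consists of all laws.
\end{itemize}
We assume nothing else. In particular, ties, zero costs and $\theta_i\in\{0,1\}$ are allowed.

\begin{Definition}
A policy is consistent if $R(T)=o(T^a)$ for every $a>0$ on every instance of the model.
\end{Definition}

Two standard facts are used throughout. First, whether $i\in\tilde I_t$ is determined by variables independent of $(X_{i,t},Y_{i,t})$. Second, the observed history has the same law as if the $k$th pull of arm $i$ returned the $k$th term of an i.i.d.\ sequence $(X_i^k,Y_i^k)_{k\ge1}$ with law $\nu_i$, with independent sequences for different arms \cite[Section~4.6]{ls}. We use this representation only for events determined by the observed history.

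\section{Optimal Offline Policy}
Let $\rho(\mu)=\inf\{z\ge0:c(\mu)\le z\theta(\mu)\}\in[0,\infty]$ and $\rho_i=\rho(\nu_i)$. Thus $\rho_i=c_i/\theta_i$ when $\theta_i>0$. The UCR-T1 policy of~\cite{zhou} pulls the arms with $\rho_i<1$ in increasing order of $\rho_i$ until it sees state 1. It never gets past an arm with $\theta_j=1$, so we define the effective threshold and the gaps by
\[
\rho^*=\min\big(\{1\}\cup\{\rho_j:\theta_j=1\}\big),\qquad\Delta_i=(c_i-\rho^*\theta_i)_+.
\]
Arm $i$ is \emph{bad} if $\Delta_i>0$, or equivalently if $\rho_i>\rho^*$. When all $\theta_j<1$, we have $\rho^*=1$ and recover the gaps of~\cite{zhou}.

Let $J_t$ be the first arm found in state 1 in step $t$, with $J_t=0$ if none is found. For $b\in[\rho^*,1]$, put
\[
\psi_b(0)=1,\qquad\psi_b(j)=\min\{\rho_j,b\}\ \ (j\in[K]),\qquad m_t=\min\big(\{1\}\cup\{\rho_j:X_{j,t}=1\}\big).
\]
Almost surely $m_t\le\rho^*$, and hence $0\le\psi_b(J_t)-m_t\le1$.

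\begin{Lemma}\label{lem:decomp}
UCR-T1 is optimal, and $\Eb[r_t^*]=1-\Eb[m_t]$. For every policy and every $b\in[\rho^*,1]$,
\begin{equation}\label{eq:decomp}
R(T)\ge\sum_{i}(c_i-b\theta_i)_+\,\Eb[N_{i,T}]+\sum_{t=1}^T\Eb[\psi_b(J_t)-m_t].
\end{equation}
Equality holds if the policy always stops when it sees state 1.
\end{Lemma}
\begin{proof}
Let $q_i=\Pb[i\in\tilde I_t]$. Then $1-\Eb[r_t]=\Pb[J_t=0]+\sum_ic_iq_i$. Also $\Pb[J_t=i]\le\theta_iq_i$, with equality if the policy stops at state 1. Since $c_i=(c_i-b\theta_i)_++\theta_i\psi_b(i)$, we get
\[
1-\Eb[r_t]\ge\sum_i(c_i-b\theta_i)_+\,q_i+\Eb[\psi_b(J_t)],
\]
with equality in the same case. The right side is at least $\Eb[m_t]$, and it equals $\Eb[m_t]$ for UCR-T1 with $b=1$. Subtracting $\Eb[m_t]$ and summing over $t$ gives~\eqref{eq:decomp}.
\end{proof}

For $b=\rho^*$, we call the last sum in~\eqref{eq:decomp} the \emph{ordering regret} and denote it by $\Gamma(T)$.

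\section{Online Policy}
Our policy runs UCR-T1 with each $\rho_i$ replaced by the larger of two lower confidence bounds. One bound controls the worst case, and the other yields the exact constant.

\subsection{Algorithm and Upper Bounds}
Fix a step $t$ and an arm $i$, and let $n=N_{i,t-1}$. Define
\[
A_{i,n}=\sum_{k=1}^nY_i^k,\qquad B_{i,n}(z)=\sum_{k=1}^n(X_i^k-1+z)_+\quad(0\le z\le1).
\]
For binary states, $B_{i,n}(z)$ is $z$ times the number of successes. Let $\Lambda=\{2^{-k}:k\ge2\}$ and
\[
h_t(\lambda)=1+2\log\Big(1+\frac{t\lambda^2}K\Big),\qquad G_t(a)=\max_{\lambda\in\Lambda}\Big\{(1-\lambda)a-\frac{h_t(\lambda)}\lambda\Big\}.
\]
The first index, with $\sup\emptyset=0$, is
\begin{equation}\label{eq:M}
\lM_{i,t}=\sup\{z\in[0,1]:G_t(A_{i,n})>B_{i,n}(z)\}.
\end{equation}
It is a discounted total cost divided by the number of successes, clipped to $[0,1]$.

For the second index, cut $[0,1]$ into $k_n=\lceil\sqrt{n+1}\,\rceil$ intervals of equal length. This divides $\{0,1\}\times[0,1]$ into $2k_n$ cells. Let $\KL_n$ denote the KL divergence between the cell probabilities of two laws, and let $\hat\nu_{i,n}$ be the empirical law of the first $n$ observations of arm $i$. With $f(t)=\log t+2\log(1+\log t)$ and $g(n)=(2k_n+2)\log(n+1)$, set
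\begin{equation}\label{eq:KL}
\lK_{i,t}=\inf\Big(\{1\}\cup\big\{\rho(\mu):\mu\in\Dc_i,\ n\,\KL_n(\hat\nu_{i,n},\mu)\le f(t)+g(n)\big\}\Big).
\end{equation}
The divergence constraint is void when $n=0$.

\begin{algorithm}[ht]
\caption{Cost-aware Cascading KL-MOSS (CC-KLM)}\label{alg}
\begin{algorithmic}[1]
\State Pull nothing in steps $1,\dots,4K$.
\For{$t=4K+1,4K+2,\dots$}
\State Compute $\ell_{i,t}=\max\{\lM_{i,t},\lK_{i,t}\}$ for all $i$ from \eqref{eq:M} and \eqref{eq:KL}.
\State List the arms with $\ell_{i,t}<1$ in increasing order of $\ell_{i,t}$, breaking ties by label.
\State Pull the listed arms in order until one has state 1 or the list ends.
\EndFor
\end{algorithmic}
\end{algorithm}

For $z\in[0,1]$, let $\Dc_i(z)=\{\mu\in\Dc_i:c(\mu)\le z\theta(\mu)\}$. With $\inf\emptyset=\infty$ and $1/\infty=0$, define
\[
\kappa_i(z)=\inf_{\mu\in\Dc_i(z)}\KL(\nu_i,\mu),\qquad C^*=\sum_{i\text{ bad}}\frac{\Delta_i}{\kappa_i(\rho^*)}.
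\]

\begin{Theorem}\label{thm:main}
On every instance of model (A), (B) or (C), CC-KLM satisfies
\[
\lim_{T\to\infty}\frac{R(T)}{\log T}=C^*\le\sum_{i\text{ bad}}\frac{4c_i}{\Delta_i}
\qquad\text{and}\qquad\sup_T\Gamma(T)<\infty.
\]
In particular, $R(T)\le(C^*+\xi)\log T+O(1)$ for every $\xi>0$.
\end{Theorem}

\noindent\textbf{Remark.} Let $\rho^*=1$ and let arm $i$ be bad. In model (A), $\kappa_i(1)=d(\theta_i;c_i)$, so $C^*$ equals the lower bound of~\cite{zhou}. In model (B) with Bernoulli costs, both means can move, and
\[
\kappa_i(1)=\min_x\{d(\theta_i;x)+d(c_i;x)\}<d(\theta_i;c_i).
\]
The minimum is attained only at $x=(\theta_i+c_i)/2$. For small gaps and means away from 0 and 1, it is about $d(\theta_i;c_i)/2$. In that regime, not knowing the costs doubles the optimal regret.

\medskip
The worst-case bound holds more generally. In the \emph{Pandora's box model}, $\nu_i$ is an arbitrary unknown law on $[0,1]^2$, and $r_t$ and $R(T)$ are defined as before. In this model CC-KLM uses $\ell_{i,t}=\lM_{i,t}$. After the $4K$ idle steps, it goes through the arms in increasing order of $\ell_{i,t}$. It stops before arm $i$ if the largest state seen in the step (initially 0) is at least $1-\ell_{i,t}$. For binary states, this stopping rule agrees with lines 4--5 of Algorithm~\ref{alg}.

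\begin{Theorem}\label{thm:minimax}
In models (A), (B), (C) and in the Pandora's box model, CC-KLM satisfies
\[
R(T)\le170\min\{T,\sqrt{KT}\}
\]
on every instance and for all $K,T\ge1$.
\end{Theorem}

We prove Theorem~\ref{thm:minimax} in Section~\ref{sec:worst} and Theorem~\ref{thm:main} in Section~\ref{sec:inst}.

\subsection{Analysis of the Worst-case Upper Bound}\label{sec:worst}
In this subsection the states may lie in $[0,1]$. Let $w_i(z)=\Eb[(X_{i,t}-1+z)_+]$ for $z\in[0,1]$. This function is continuous, convex and nondecreasing, and $w_i(0)=0$. Let $\tilde\rho_i$ be the smallest $z\in[0,1]$ with $w_i(z)\ge c_i$, or $1$ if there is none. Then $w_i(\tilde\rho_i)\le c_i$, with equality if $\tilde\rho_i<1$. For binary states, $w_i(z)=z\theta_i$ and $\tilde\rho_i=\min\{\rho_i,1\}$.

The first two lemmas show that the index is rarely too high, and that it is too low on few pulls.

\begin{Lemma}\label{lem:high}
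For all $i\in[K]$, $t>4K$ and $\epsilon>0$,
\[
\Eb[(\ell_{i,t}-\tilde\rho_i)_+]\le2\sqrt{K/t}+e^{-f(t)},\qquad
\Pb[\ell_{i,t}>\tilde\rho_i+\epsilon]\le\frac{12}{\epsilon^3}\Big(\frac Kt\Big)^{3/2}+e^{-f(t)}.
\]
Moreover, $\sum_{t\ge2}e^{-f(t)}\le1$.
\end{Lemma}

\begin{Lemma}\label{lem:low}
For $\lambda\in\Lambda$, let $H_i(\lambda)$ count the steps $t\le T$ with $i\in\tilde I_t$ and $w_i(\ell_{i,t})\le(1-3\lambda)c_i$. Then
\[
c_i\,\Eb[H_i(\lambda)]\le1+\frac{1+h_T(\lambda)}{\lambda^2}.
\]
\end{Lemma}

The proofs are in Appendices~\ref{app:high} and~\ref{app:low}. The next lemma explains why no further factor of $K$ arises. An index that is too high is charged to one arm per step. The relative errors of the indices that are too low carry weights whose expected sum is at most one.

\begin{Lemma}\label{lem:step}
For $t>4K$, we have $\Eb\big[\sum_{i\in\tilde I_t}w_i(\ell_{i,t})\big]\le1$ and
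\[
\Eb[r_t^*-r_t]\le\max_i\Eb[(\ell_{i,t}-\tilde\rho_i)_+]+\Eb\Big[\sum_{i\in\tilde I_t}\big(c_i-w_i(\ell_{i,t})\big)\Big].
\]
\end{Lemma}
\begin{proof}
We drop the subscript $t$. For $z\in[0,1]^K$, let $\Phi(z)=\max_{i\in[K]}\min\{X_i,1-z_i\}$. Every policy satisfies
\begin{equation}\label{eq:amort}
\max_{i\in\tilde I}X_i\le\Phi(z)+\sum_{i\in\tilde I}(X_i-1+z_i)_+.
\end{equation}
Taking $z=\tilde\rho$ and using $w_i(\tilde\rho_i)\le c_i$ gives $\Eb[r^*]\le\Eb[\Phi(\tilde\rho)]$.

For CC-KLM and $z=\ell$, we claim that \eqref{eq:amort} is an equality and that its sum has at most one nonzero term. There are two cases.

i) Some pulled arm $i$ has $X_i\ge1-\ell_i$. Then $i$ is the last arm pulled, and each earlier arm $j$ has $X_j<1-\ell_i\le1-\ell_j$. So the left side is $X_i$, $\Phi(\ell)=1-\ell_i$, and only arm $i$ contributes to the sum.

ii) Every pulled arm has $X_i<1-\ell_i$. Then the sum is zero. For each arm $j$ that is not pulled, $1-\ell_j$ is at most the left side. So $\Phi(\ell)$ equals the left side.

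The sum therefore lies in $[0,1]$. Its expectation is $\Eb[\sum_{i\in\tilde I}w_i(\ell_i)]$, which proves the first assertion. The equality gives
\[
\Eb[r]=\Eb[\Phi(\ell)]-\Eb\Big[\sum_{i\in\tilde I}\big(c_i-w_i(\ell_i)\big)\Big].
\]
Let $j$ be the first arm attaining the maximum in $\Phi(\tilde\rho)$. Then $\Phi(\tilde\rho)-\Phi(\ell)\le(\ell_j-\tilde\rho_j)_+$. The arm $j$ depends only on the current states, so it is independent of the vector $\ell$. Hence $\Eb[(\ell_j-\tilde\rho_j)_+]\le\max_i\Eb[(\ell_i-\tilde\rho_i)_+]$.
\end{proof}

We now combine the lemmas. An idle step has regret at most 1, so $R(T)\le T\le2\sqrt{KT}$ when $T\le4K$. Let $T>4K$ and $\eta=\sqrt{K/T}<1/2$. Choose $\lambda_0\in\Lambda$ with $\eta/2<\lambda_0\le\eta$. For all $c,w\ge0$,
\begin{equation}\label{eq:peel}
c-w\le12\lambda_0w+\sum_{\lambda\in\Lambda,\ \lambda\ge\lambda_0}6\lambda c\,\mathbf 1\{w\le(1-3\lambda)c\}.
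\end{equation}
Indeed, if $w>(1-3\lambda_0)c$, then $c\le4w$ and $c-w\le3\lambda_0c\le12\lambda_0w$. Otherwise take the largest $\lambda\in\Lambda$ with $w\le(1-3\lambda)c$. Then $\lambda\ge\lambda_0$ and $c-w\le6\lambda c$, by maximality if $\lambda<1/4$ and trivially if $\lambda=1/4$.

Apply \eqref{eq:peel} to each term $c_i-w_i(\ell_{i,t})$ in Lemma~\ref{lem:step} and sum over $t$. Lemmas~\ref{lem:high} and~\ref{lem:low} give
\[
R(T)\le4K+4\sqrt{KT}+1+12\lambda_0T+6K\sum_{\lambda\in\Lambda,\ \lambda\ge\lambda_0}\Big(\lambda+\frac{1+h_T(\lambda)}\lambda\Big).
\]
Since $h_T(2^k\lambda_0)\le1+2(2k+1)\log2$ for $k\ge0$, the last sum is at most $\frac12+(4+12\log2)/\lambda_0$. Also $K/\lambda_0\le2\sqrt{KT}$, $\lambda_0T\le\sqrt{KT}$ and $7K+1\le4\sqrt{KT}$. Therefore $R(T)\le(4+4+12+148)\sqrt{KT}$. This proves Theorem~\ref{thm:minimax}.

\subsection{Analysis of the Instance-dependent Upper Bound}\label{sec:inst}
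We return to binary states and fix an instance. Terms written $O(1)$ do not depend on $T$. Call $\mu\in\Dc_i$ an \emph{alternative} for arm $i$ if $c(\mu)<\rho^*\theta(\mu)$.

\begin{Lemma}\label{lem:kappa}
Let $i\in[K]$ and $z\in[0,1]$.
\begin{itemize}
\item[(a)] If $z<\rho_i$, then $\kappa_i(z)\ge(c_i-z\theta_i)^2/(4c_i)>0$.
\item[(b)] If $z<1$, then $\kappa_i(z')\to\kappa_i(z)$ as $z'\downarrow z$.
\item[(c)] If arm $i$ is bad, then $\kappa_i(\rho^*)$ is the infimum of $\KL(\nu_i,\mu)$ over the alternatives $\mu$.
\item[(d)] If $z<\min\{\rho_i,\rho^*\}$ and $\Dc_i(z)\ne\emptyset$, then some alternative $\mu$ has $\KL(\nu_i,\mu)<\kappa_i(z)$ and a bounded density $d\nu_i/d\mu$.
\end{itemize}
\end{Lemma}

Let $Q_i(z,T)$ count the steps $t\le T$ with $i\in\tilde I_t$ and $\ell_{i,t}<z$. For $\beta>0$ and integers $n\ge0$, put
\[
p_i(n,\beta)=\Pb\big[N_{i,\lfloor e^{\beta n}\rfloor}\le n\big].
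\]
The next lemma shows that, apart from rare events, an arm has a low index only when its pull count has fallen behind $(\log t)/\beta$. The one after it shows that consistency prevents an arm from falling behind.

\begin{Lemma}\label{lem:power}
Under CC-KLM, if $z\in[0,1]$ and $0<\beta<\kappa_i(z)$, then
\[
\Eb[Q_i(z,T)]\le\sum_{0\le n<(\log T)/\beta}p_i(n,\beta)+O(1)\le\frac{\log T}\beta+O(1).
\]
\end{Lemma}

\begin{Lemma}\label{lem:com}
Consider any consistent policy. Let $\mu$ be an alternative for arm $i$, and let $\beta>\KL(\nu_i,\mu)$. Then $p_i(n,\beta)\to0$ as $n\to\infty$. If $d\nu_i/d\mu$ is bounded, then $\sum_np_i(n,\beta)<\infty$.
\end{Lemma}

These lemmas are proved in Appendices~\ref{app:kappa}--\ref{app:com}. By Lemma~\ref{lem:decomp}, CC-KLM satisfies
\begin{equation}\label{eq:split}
R(T)=\sum_{i\text{ bad}}\Delta_i\,\Eb[N_{i,T}]+\Gamma(T).
\end{equation}
We bound the two terms in three steps.

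\medskip\noindent\emph{Step 1: pulls of bad arms.} We claim that every bad arm satisfies
\begin{equation}\label{eq:pulls}
\limsup_{T\to\infty}\frac{\Eb[N_{i,T}]}{\log T}\le\frac1{\kappa_i(\rho^*)}.
\end{equation}
If $\rho^*=1$, then $N_{i,T}=Q_i(1,T)$, and we let $\beta\uparrow\kappa_i(1)$ in Lemma~\ref{lem:power}.

If $\rho^*<1$, take an arm $j$ with $\theta_j=1$ and $\rho_j=\rho^*$. Arm $i$ can be pulled only when $\ell_{i,t}\le\ell_{j,t}$. So for $\rho^*<z<\min\{\rho_i,1\}$,
\[
N_{i,T}\le Q_i(z,T)+\sum_{4K<t\le T}\mathbf 1\{\ell_{j,t}\ge z\}.
\]
The last sum has expectation $O(1)$ by Lemma~\ref{lem:high}. Apply Lemma~\ref{lem:power} and let $\beta\uparrow\kappa_i(z)$. Then let $z\downarrow\rho^*$ and use Lemma~\ref{lem:kappa}(b).

\medskip\noindent\emph{Step 2: ordering errors.} Write $\psi=\psi_{\rho^*}$. Both $\psi(J_t)$ and $m_t$ lie in the finite set $\{\psi(0),\dots,\psi(K)\}$. Choose $\epsilon>0$ so that distinct elements of this set differ by more than $2\epsilon$, and let $z_i=\psi(i)-\epsilon$.

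Consider a step $t>4K$ in which $\ell_{j,t}\le\tilde\rho_j+\epsilon$ for all $j$ and $\psi(J_t)>m_t$. Then $m_t<1$, so $m_t=\rho_j$ for some $j$ with $X_{j,t}=1$. This arm satisfies
\[
\ell_{j,t}\le m_t+\epsilon<\psi(J_t)-\epsilon<1,
\]
so it is on the list. Hence $J_t\ne0$ and $\ell_{J_t,t}\le\ell_{j,t}<z_{J_t}$. By Lemma~\ref{lem:high}, the expected number of steps in which some $\ell_{j,t}$ exceeds $\tilde\rho_j+\epsilon$ is finite. Therefore
\begin{equation}\label{eq:order}
\Gamma(T)\le\sum_{i\in[K]:\,z_i>0}\Eb[Q_i(z_i,T)]+O(1).
\end{equation}

\medskip\noindent\emph{Step 3: using consistency.} Since $z_i<\rho_i$, Lemmas~\ref{lem:kappa}(a) and~\ref{lem:power} show that the right side of \eqref{eq:order} is $O(\log T)$. With \eqref{eq:split} and \eqref{eq:pulls}, this gives $R(T)=O(\log T)$ on every instance. So CC-KLM is consistent, and Lemma~\ref{lem:com} applies to it.

Fix $i$ with $z_i>0$. If $\Dc_i(z_i)=\emptyset$, then $\lK_{i,t}\ge z_i$ always, and $Q_i(z_i,T)=0$. Otherwise take $\mu$ from Lemma~\ref{lem:kappa}(d) with $z=z_i$, and choose $\beta$ with $\KL(\nu_i,\mu)<\beta<\kappa_i(z_i)$. Lemmas~\ref{lem:power} and~\ref{lem:com} give
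\[
\Eb[Q_i(z_i,T)]\le\sum_{n\ge0}p_i(n,\beta)+O(1)=O(1).
\]
Thus $\Gamma(T)=O(1)$, and \eqref{eq:split} and \eqref{eq:pulls} give $\limsup_TR(T)/\log T\le C^*$. Theorem~\ref{thm:lower} below supplies the matching lower limit. Lemma~\ref{lem:kappa}(a) with $z=\rho^*$ gives $C^*\le\sum_{i\text{ bad}}4c_i/\Delta_i$. This proves Theorem~\ref{thm:main}.

\section{Lower Bound}
The bounds in this section also cover policies that adapt to the observed costs within a step, or that keep pulling after a success.

\begin{Theorem}\label{thm:lower}
On every instance of model (A), (B) or (C), every consistent policy satisfies
\[
\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge C^*.
\]
\end{Theorem}
\begin{proof}
Lemma~\ref{lem:decomp} gives $R(T)\ge\sum_i\Delta_i\Eb[N_{i,T}]$. Let $i$ be a bad arm with $\kappa_i(\rho^*)<\infty$, and let $\beta>\kappa_i(\rho^*)$. By Lemma~\ref{lem:kappa}(c), some alternative $\mu$ has $\KL(\nu_i,\mu)<\beta$. For $n=\lfloor(\log T)/\beta\rfloor$ we have $\lfloor e^{\beta n}\rfloor\le T$, so $\Eb[N_{i,T}]\ge n\,(1-p_i(n,\beta))$. Lemma~\ref{lem:com} yields $\liminf_T\Eb[N_{i,T}]/\log T\ge1/\beta$. Now let $\beta\downarrow\kappa_i(\rho^*)$.
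\end{proof}

Worst-case lower bounds of order $\sqrt{KT}$ are already known~\cite{gatmiry,ti}. For completeness, Appendix~\ref{app:mm} proves the following version, which covers all our models and all $K$ and $T$.

\begin{Theorem}\label{thm:mmlower}
In each model, for all $K,T\ge1$ and every policy, some instance has $R(T)\ge\frac1{52}\min\{T,\sqrt{KT}\}$.
\end{Theorem}

Hence the constant in Theorem~\ref{thm:main} cannot be improved, and Theorem~\ref{thm:minimax} can be improved only by a universal factor.

\section{Conclusions}
We identified the optimal coefficient of $\log T$ and the minimax rate for cost-aware cascading bandits, and gave one policy that attains both. The worst-case analysis also shows that the minimax regret of online Pandora's box is $\Theta(\min\{T,\sqrt{KT}\})$, whether or not the costs are known. The remainder in Theorem~\ref{thm:main} depends on the instance, and our proof does not make it explicit. We have not optimized the factor 170 or tested the policy numerically. The exact instance-dependent constant for nonbinary states is a natural next question.

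\begin{thebibliography}{99}\small
\bibitem{moss} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem{bk} A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Adv. Appl. Math.}, 17, 1996.
\bibitem{cappe} O. Capp\'e, A. Garivier, O.-A. Maillard, R. Munos and G. Stoltz. Kullback--Leibler upper confidence bounds for optimal sequential allocation. \emph{Ann. Statist.}, 41, 2013.
\bibitem{combes} R. Combes, S. Magureanu, A. Prouti\`ere and C. Laroche. Learning to rank: regret lower bounds and efficient algorithms. \emph{SIGMETRICS}, 2015.
\bibitem{ct} T. Cover and J. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{degenne} R. Degenne and V. Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. \emph{ICML}, 2016.
\bibitem{de} P. Dupuis and R. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.
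\bibitem{switch} A. Garivier, H. Hadiji, P. M\'enard and G. Stoltz. KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. \emph{JMLR}, 23, 2022.
\bibitem{gatmiry} K. Gatmiry, T. Kesselheim, S. Singla and Y. Wang. Bandit algorithms for prophet inequality and Pandora's box. \emph{SODA}, 2024.
\bibitem{gupta} A. Gupta, V. Nagarajan, R. Tan and Z. Zhuo. Semi-bandit learning for $k$-of-$n$ sequential testing. arXiv:2612.22510, 2026.
\bibitem{harada} T. Harada, Y. Kawase and H. Sumita. Beyond monotonicity: stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.
\bibitem{honda} J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. \emph{COLT}, 2010.
\bibitem{hu} T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.
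\bibitem{izri} L. Izri, B. Groz and S. Maniu. UCB-min: combining bandits under variance heterogeneity. arXiv:2611.12427, 2026.
\bibitem{kww} R. Kleinberg, B. Waggoner and E. G. Weyl. Descending price optimally coordinates search. \emph{EC}, 2016.
\bibitem{kveton} B. Kveton, C. Szepesv\'ari, Z. Wen and A. Ashkan. Cascading bandits: learning to rank in the cascade model. \emph{ICML}, 2015.
\bibitem{lr} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 6, 1985.
\bibitem{ls} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{liu} J. Liu, Z. Chen, K. Wang, H. Luo and L. Ratliff. Improved regret and contextual linear extension for Pandora's box and prophet inequality. \emph{NeurIPS}, 2025. arXiv:2505.18828.
\bibitem{luedtke} A. Luedtke, E. Kaufmann and A. Chambaz. Asymptotically optimal algorithms for budgeted multiple play bandits. \emph{Mach. Learn.}, 108, 2019.
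\bibitem{menard} P. M\'enard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. \emph{ALT}, 2017.
\bibitem{ti} Y. Tamakoshi and S. Ito. Tight gap-dependent regret bounds and problem-independent bounds for cost-aware cascading bandits. 2026. Abstract at \url{https://icml.cc/virtual/2026/83645}.
\bibitem{vial} D. Vial, S. Sanghavi, S. Shakkottai and R. Srikant. Minimax regret for cascading bandits. \emph{NeurIPS}, 2022.
\bibitem{weitzman} M. Weitzman. Optimal search for the best alternative. \emph{Econometrica}, 47, 1979.
\bibitem{zhou} R. Zhou, C. Gan, J. Yang and C. Shen. Cost-aware cascading bandits. \emph{IJCAI}, 2018. arXiv:1805.08638.
\bibitem{zhuo} Z. Zhuo and V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.
\end{thebibliography}

\appendix
\section{Auxiliary Inequalities}
We write $\mu(\phi)=\int\phi\,d\mu$. Besides the inequalities of Hoeffding and Pinsker, we use the following.

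\medskip\noindent\emph{Method of types} \cite[Theorem~11.2.1]{ct}. If $\hat p$ is the empirical law of $n$ i.i.d.\ draws from a law $p$ on $m$ points, then
\begin{equation}\label{eq:types}
\Pb[n\,\KL(\hat p,p)>x]\le(n+1)^me^{-x}.
\end{equation}

\noindent\emph{Donsker--Varadhan formula} \cite[Lemma~1.4.3]{de}. For laws on a compact metric space, including a finite set,
\begin{equation}\label{eq:dv}
\KL(\nu,\mu)=\sup_{\phi\text{ continuous}}\{\nu(\phi)-\log\mu(e^\phi)\}.
\end{equation}
In particular, $\KL(\nu,\cdot)$ is convex and weakly lower semicontinuous.

\medskip\noindent\emph{An exponential moment bound.} If $U,V\in[0,1]$ are possibly dependent and $\gamma>0$, then
\begin{equation}\label{eq:mgf}
\Eb[e^{\gamma(U-V)}]\le1+(e^\gamma-1)\big(\Eb[U]-e^{-\gamma}\Eb[V]\big).
\end{equation}
Indeed, $e^{\gamma(u-v)}\le1+(e^\gamma-1)(u-e^{-\gamma}v)$ holds at the four corners of $[0,1]^2$. The left side is convex and the right side is affine, so it holds on the whole square.

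If $\Eb[U]\le e^{-\gamma}\Eb[V]$ and $(U_k,V_k)$ are i.i.d.\ copies of $(U,V)$, then $\exp(\gamma\sum_{k\le n}(U_k-V_k))$ is a nonnegative supermartingale. Ville's maximal inequality gives
\begin{equation}\label{eq:ruin}
\Pb\Big[\exists n:\ \sum_{k\le n}(U_k-V_k)\ge x\Big]\le e^{-\gamma x}\qquad(x>0).
\end{equation}

\section{Proof of Lemma~\ref{lem:high}}\label{app:high}
Let $z=\tilde\rho_i+\epsilon$. The event $\lM_{i,t}>z$ is empty unless $z<1$, so assume $z<1$. Convexity and $w_i(0)=0$ give
\[
c_i=w_i(\tilde\rho_i)\le\frac{\tilde\rho_i}z\,w_i(z)\le(1-\epsilon)w_i(z).
\]
If $\lM_{i,t}>z$, then, since $B_{i,n}$ is nondecreasing, there are $n$ and $\lambda\in\Lambda$ with
\[
(1-\lambda)A_{i,n}-B_{i,n}(z)>h_t(\lambda)/\lambda.
\]
Take $U=(1-\lambda)Y_i^1$ and $V=(X_i^1-1+z)_+$. Then $\Eb[U]\le e^{-(\lambda+\epsilon)}\Eb[V]$. By \eqref{eq:ruin} with $\gamma=\lambda+\epsilon$, and because $h_t\ge1$,
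\begin{equation}\label{eq:tail}
\Pb[\lM_{i,t}>\tilde\rho_i+\epsilon]\le\sum_{\lambda\in\Lambda}e^{-h_t(\lambda)}e^{-\epsilon/\lambda}.
\end{equation}
Let $\eta=\sqrt{K/t}$. Then $e^{-h_t(\lambda)}\le e^{-1}\min\{1,(\eta/\lambda)^4\}$. For $p\in\{1,3\}$, summing two geometric series gives
\[
\sum_{\lambda\in\Lambda}\lambda^pe^{-h_t(\lambda)}\le\frac1e\Big(\sum_{\lambda\le\eta}\lambda^p+\eta^4\sum_{\lambda>\eta}\lambda^{p-4}\Big)\le\frac{4\eta^p}e\le2\eta^p.
\]
Integrating \eqref{eq:tail} over $\epsilon>0$ and taking $p=1$ gives $\Eb[(\lM_{i,t}-\tilde\rho_i)_+]\le2\eta$. Using $e^{-x}\le6/x^3$ and $p=3$ bounds \eqref{eq:tail} by $12\eta^3/\epsilon^3$.

In models (A)--(C) we must also consider $\lK_{i,t}\in[0,1]$. It exceeds $\tilde\rho_i$ only if $\nu_i$ violates the constraint in \eqref{eq:KL} for some $n\ge1$. By \eqref{eq:types}, this has probability at most $e^{-f(t)}\sum_{n\ge1}(n+1)^{-2}\le e^{-f(t)}$. Adding this term proves both bounds. Finally,
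\[
\sum_{t\ge2}e^{-f(t)}\le\int_1^\infty\frac{dx}{x(1+\log x)^2}=1.\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:low}}\label{app:low}
We may assume $c_i>0$. Let $z$ be the largest point of $[0,1]$ with $w_i(z)\le(1-3\lambda)c_i$, and write $h=h_T(\lambda)$.

Consider a step $t$ counted by $H_i(\lambda)$, and let $n=N_{i,t-1}$. Then $\lM_{i,t}\le\ell_{i,t}\le z$. Also $\lM_{i,t}<1$, because the arm is pulled. By \eqref{eq:M} and the continuity of $B_{i,n}$,
\[
(1-\lambda)A_{i,n}-\frac h\lambda\le G_t(A_{i,n})\le B_{i,n}(\lM_{i,t})\le B_{i,n}(z).
\]
Thus $\lambda\sum_{k\le n}(U_k-V_k)\ge-h$, where now $U_k=(X_i^k-1+z)_+$ and $V_k=(1-\lambda)Y_i^k$. We have
\[
\Eb[U_1]-e^{-\lambda}\Eb[V_1]\le(1-3\lambda)c_i-(1-\lambda)^2c_i\le-\lambda c_i.
\]
So \eqref{eq:mgf} gives $\Eb[e^{\lambda(U_1-V_1)}]\le e^{-\lambda^2c_i}$. Different pulls of arm $i$ have different values of $n$. By Markov's inequality,
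\[
\Eb[H_i(\lambda)]\le\sum_{n\ge0}\min\{1,e^{h-n\lambda^2c_i}\}\le1+\frac{h+1}{\lambda^2c_i}.
\]
Multiplying by $c_i\le1$ completes the proof.\qed

\section{Proof of Lemma~\ref{lem:kappa}}\label{app:kappa}
In all three models, $\Dc_i(z)$ is a weakly closed set of laws on a compact space, so it is weakly compact. By lower semicontinuity, the infimum defining $\kappa_i(z)$ is attained whenever $\Dc_i(z)\ne\emptyset$. If $c_i>0$ and $\KL(\nu_i,\mu)<\infty$, then $c(\mu)>0$ because $\nu_i\ll\mu$.

For $\mu_0,\mu_1\in\Dc_i$ and $s\in(0,1)$, define $\mu_s\in\Dc_i$ as follows. In model (C), let $\mu_s=(1-s)\mu_0+s\mu_1$. In models (A) and (B), mix each of the two marginals with these weights and take the product. In every case the means of $\mu_s$ interpolate linearly, and
\begin{equation}\label{eq:mix}
\mu_s\ge(1-s)^2\mu_0,\qquad\mu_s\ge s^2\mu_1,\qquad\KL(\nu_i,\mu_s)\le(1-s)\KL(\nu_i,\mu_0)+s\,\KL(\nu_i,\mu_1).
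\end{equation}
The last inequality follows from convexity and, in models (A) and (B), from additivity of the divergence over products.

\medskip\noindent(a) Let $\delta=c_i-z\theta_i>0$, $\gamma=\delta/(2c_i)$ and $\phi(x,y)=\gamma((1-\gamma)y-zx)$. For $\mu\in\Dc_i(z)$ we have $(1-\gamma)c(\mu)\le e^{-\gamma}z\theta(\mu)$, so \eqref{eq:mgf} gives $\mu(e^\phi)\le1$. By \eqref{eq:dv},
\[
\KL(\nu_i,\mu)\ge\nu_i(\phi)=\gamma(\delta-\gamma c_i)=\delta^2/(4c_i).
\]

\noindent(b) The function $\kappa_i$ is nonincreasing, so the limit exists and is at most $\kappa_i(z)$. If the limit is finite, take $z_k\downarrow z$ and a minimizer in each $\Dc_i(z_k)$. A subsequence converges weakly to a member of $\Dc_i(z)$. Lower semicontinuity gives the reverse inequality.

\medskip\noindent(c) Every alternative lies in $\Dc_i(\rho^*)$, so we may assume $\kappa_i(\rho^*)<\infty$. Let $\mu_0$ be a minimizer. Since $c_i>0$, we have $0<c(\mu_0)\le\rho^*\theta(\mu_0)$, and so $\rho^*>0$.

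In models (B) and (C), the point mass $\mu_1$ at $(1,0)$ is therefore an alternative. In model (A), we must have $\theta(\mu_0)<1$. Otherwise $\nu_i\ll\mu_0$ would force $\theta_i=1$ and hence $c_i\le\rho^*\theta_i$, although arm $i$ is bad. So $c_i<\rho^*$, and the point mass $\mu_1$ at $(1,c_i)$ is an alternative.

In each model, every $\mu_s$ is then an alternative. By \eqref{eq:mix}, $\KL(\nu_i,\mu_s)\le\kappa_i(\rho^*)-2\log(1-s)$. Let $s\downarrow0$.

\medskip\noindent(d) Here $c_i>0$. We first find $\mu_0\in\Dc_i(z)$ with $\KL(\nu_i,\mu_0)=\kappa_i(z)$ and $\theta(\mu_0)>0$. If $\kappa_i(z)<\infty$, any minimizer works, since $0<c(\mu_0)\le z\theta(\mu_0)$. If $\kappa_i(z)=\infty$, take any member of $\Dc_i(z)$ and replace its state by the constant 1.

Since $z<\rho^*$, the law $\mu_0$ is an alternative. With $\mu_1=\nu_i$, so is $\mu_s$ for small $s>0$. By \eqref{eq:mix}, $d\nu_i/d\mu_s\le s^{-2}$. Thus $\KL(\nu_i,\mu_s)$ is finite, and it is at most $(1-s)\kappa_i(z)$. As $\kappa_i(z)>0$ by (a), it is smaller than $\kappa_i(z)$.\qed

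\section{Proof of Lemma~\ref{lem:power}}\label{app:power}
If $\ell_{i,t}<z$, then some $\mu\in\Dc_i(z)$ satisfies the constraint in \eqref{eq:KL}. We may therefore assume $\Dc_i(z)\ne\emptyset$.

Fix $\xi>0$ with $\beta+4\xi<\kappa_i(z)$. By \eqref{eq:dv}, the weakly open sets
\[
\{\mu:\nu_i(\phi)-\log\mu(e^\phi)>\beta+4\xi\},\qquad\phi\text{ continuous},
\]
cover the compact set $\Dc_i(z)$. Choose a finite family $\mathcal F$ of functions whose sets cover it. These functions are uniformly continuous, and $f(e^{\beta n})+g(n)=\beta n+o(n)$. So there is $n_0\ge1$ such that, for all $n\ge n_0$, each $\phi\in\mathcal F$ varies by at most $\xi$ on each of the $2k_n$ cells, and
\[
f(e^{\beta n})+g(n)\le(\beta+\xi)n.
\]

For $n<n_0$, let $\Ec_n$ be the sure event. For $n\ge n_0$, let $\Ec_n$ be the event that $\hat\nu_{i,n}(\phi)<\nu_i(\phi)-\xi$ for some $\phi\in\mathcal F$. Hoeffding's inequality gives $\sum_n\Pb[\Ec_n]<\infty$.

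Suppose that $\Ec_n$ fails, and let $\mu\in\Dc_i(z)$. Take $\phi\in\mathcal F$ whose set contains $\mu$. Let $\bar\phi$ be constant on each cell and within $\xi$ of $\phi$. Applying \eqref{eq:dv} to the finite set of cells gives
\[
\KL_n(\hat\nu_{i,n},\mu)\ge\hat\nu_{i,n}(\bar\phi)-\log\mu(e^{\bar\phi})\ge\nu_i(\phi)-\log\mu(e^\phi)-3\xi>\beta+\xi.
\]
If in addition $N_{i,t-1}=n$ and $\ell_{i,t}<z$, then $f(t)+g(n)>(\beta+\xi)n$. Since $f$ is increasing, this forces $t>e^{\beta n}$.

Thus, if the $(n+1)$st pull of arm $i$ is counted by $Q_i(z,T)$, then either $\Ec_n$ occurs, or $n<(\log T)/\beta$ and $N_{i,\lfloor e^{\beta n}\rfloor}\le n$. Summing the probabilities over $n\ge0$ proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:com}}\label{app:com}
Let $\Pb'$, $\Eb'$ and $R'$ refer to the instance in which $\nu_i$ is replaced by $\mu$. The symbol $\rho^*$ still refers to the original instance. Since $\mu$ is an alternative, $\theta(\mu)>0$ and $\delta:=\rho^*-\rho(\mu)>0$.

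Call step $s$ \emph{special} if $X_{i,s}=1$ and $X_{j,s}=0$ for all $j\ne i$ with $\theta_j<1$. Under $\Pb'$, the number $Z_t$ of special steps up to $t$ is binomial with $t$ trials and some success probability $q>0$. Suppose that arm $i$ is not pulled in a special step $s$. Then $J_s$ is either 0 or an arm $j\ne i$ with $\theta_j=1$. So in the new instance, $\psi_1(J_s)\ge\rho^*$ and $m_s\le\rho(\mu)$. Lemma~\ref{lem:decomp} with $b=1$ gives
\[
R'(t)\ge\delta\,\Eb'[(Z_t-N_{i,t})_+].
\]
If $n\le qt/4$, the event $N_{i,t}\le n$ implies $Z_t<qt/2$ or $Z_t-N_{i,t}\ge qt/4$. The inequalities of Chebyshev and Markov then give
\begin{equation}\label{eq:alt}
\Pb'[N_{i,t}\le n]\le\frac4{qt}\Big(n+1+\frac{R'(t)}\delta\Big).
\end{equation}
If $n>qt/4$, the right side exceeds 1, so \eqref{eq:alt} holds for all $n$.

Let $S_n=\sum_{k\le n}\log\frac{d\nu_i}{d\mu}(X_i^k,Y_i^k)$, and choose $\beta'$ with $\KL(\nu_i,\mu)<\beta'<\beta$. The event $\{N_{i,t}\le n\}$ depends on the sequence of arm $i$ only through its first $n$ terms. Changing the law of these terms gives
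\begin{equation}\label{eq:com}
\Pb[N_{i,t}\le n]\le\Pb[S_n>\beta'n]+e^{\beta'n}\,\Pb'[N_{i,t}\le n].
\end{equation}
Take $t=\lfloor e^{\beta n}\rfloor$, and choose $a>0$ with $(1-a)\beta>\beta'$. Consistency gives $R'(t)=o(t^a)$. By \eqref{eq:alt}, the last term of \eqref{eq:com} decays exponentially in $n$.

Under $\Pb$, the summands of $S_n$ are i.i.d.\ with finite mean $\KL(\nu_i,\mu)<\beta'$. So $\Pb[S_n>\beta'n]\to0$ by the law of large numbers. If $d\nu_i/d\mu$ is bounded, the summands are bounded above. Replace each by its maximum with $-M$, where $M$ is large enough that the mean stays below $\beta'$. This can only increase $S_n$, and Hoeffding's inequality shows that $\Pb[S_n>\beta'n]$ decays exponentially.\qed

\section{Proof of Theorem~\ref{thm:mmlower}}\label{app:mm}
We use Assouad's hypercube argument. Let $c=1/(4K)$ and $\epsilon=\frac12\min\{1,\sqrt{K/T}\}$. For $v\in\{-1,1\}^K$, give arm $i$ the constant cost $c$ and a binary state with $\theta_i=(1+v_i\epsilon)c$. These instances belong to every model, and $\sum_i\theta_i\le3/8$.

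Let $\mathcal Z_{i,t}$ be the event that all arms other than $i$ have state 0 in step $t$. Its probability is at least $5/8$. Put $q_{i,t}(v)=\Pb_v[i\in\tilde I_t\mid\mathcal Z_{i,t}]$, and apply Lemma~\ref{lem:decomp} with $b=1$.

If $v_i=-1$, the pair $(i,t)$ contributes at least $\frac58\epsilon c\,q_{i,t}(v)$ to the first sum in \eqref{eq:decomp}. If $v_i=1$, then $\psi_1(J_t)-m_t=1-\rho_i$ on the event $\mathcal Z_{i,t}\cap\{X_{i,t}=1,\ i\notin\tilde I_t\}$. These events are disjoint for different $i$, and $\theta_i(1-\rho_i)=\epsilon c$. So the pair contributes at least $\frac58\epsilon c\,(1-q_{i,t}(v))$ to the second sum.

Let $v$ and $v'$ differ only in coordinate $i$. Given $\mathcal Z_{i,t}$, the event $\{i\in\tilde I_t\}$ depends on arm $i$ only through its states before step $t$. Pinsker's inequality and $d(x;y)\le(x-y)^2/(y(1-y))$ give
\[
|q_{i,t}(v)-q_{i,t}(v')|^2\le\frac T2\,d\big((1-\epsilon)c;(1+\epsilon)c\big)\le\frac T2\cdot\frac{4\epsilon^2c^2}{5c/8}\le\frac15.
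\]
The difference is thus below $1/2$. Averaged over uniform $v$, each pair $(i,t)$ contributes at least $\frac5{32}\epsilon c$. The average regret is therefore at least
\[
\frac5{32}\epsilon cKT=\frac5{256}\min\{T,\sqrt{KT}\}\ge\frac1{52}\min\{T,\sqrt{KT}\}.\tag*{$\square$}
\]

\end{document}
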